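# The Minimax Cost of Bayesian Optimization from Ratings, Pairs and One-out-of-Many Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimization of a Matérn function of smoothness $\nu>2$ on $[0,1]^d$ using a judge whose errors form a smooth Gaussian field. The optimizer can buy scalar ratings, pairwise comparisons, or the judge's favorite among $m$ actions. For every price list, we determine the minimax cost of finding an $\epsilon$-optimal action up to logarithmic factors. Ratings alone need $\epsilon^{-2-d/\nu}$ queries. For $d\ge4$, pairs replace $d$ by $d-2$, and a choice among three replaces it by $d-3$. Larger menus give a speed-up linear in $m$ until the dimension reaches $d-4$, and no menu does better. By contrast, under the Bradley–Terry–Luce model no menu size improves on the scalar rate. For $2<\nu<3$ and $d\ge6$, we also determine the minimax cumulative regret of three-way choices.

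## 1 INTRODUCTION

An optimizer that learns from a person, a laboratory or a language model must decide what kind of question to ask. Work on Bayesian optimization from human feedback (BOHF) has shown that pairwise comparisons can match scalar evaluations. Kayal et al. (2025) prove this for a batched method, and Lazzaro et al. (2026) prove it for Thompson sampling. The latter regard preferences as the weaker signal and examine numerically how much cheaper they must be to pay off. They propose two directions for further work: combining the two kinds of feedback under a budget, and asking for one action out of many.

The answers depend on how the judge errs. The Bradley–Terry–Luce (BTL) model gives each action an independent error, even when two actions are almost identical. In that model no menu size improves on the scalar rate (Proposition 2). We study the other classical model, Thurstone's (1927) judge with correlated Gaussian errors. Each query is answered according to a perceived utility $f+\xi_t$, where $\xi_t$ is a fresh smooth random field. A rating from this judge is an ordinary evaluation with Gaussian noise, so all query types can be compared within one model.

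Theorem 1 gives the minimax budget for arbitrary prices. When only one query type is available, it yields the following rates, where $a_+=\max\{a,0\}$.

| Query | Minimax number of queries, up to logarithms |
|---|---|
| Rating | $\epsilon^{-2-d/\nu}$ |
| One out of two | $\epsilon^{-2-(d-2)_+/\nu}$ |
| One out of three | $\epsilon^{-2-(d-3)_+/\nu}$ |
| One out of $m\ge3$ | $m^{-1}\epsilon^{-2-(d-3)_+/\nu}+\epsilon^{-2-(d-4)_+/\nu}$ |

The gain from pairs has a familiar cause: nearby actions share most of their error. The gain from a third action has a different cause. Take three collinear actions at spacing $r$. The middle one wins with probability of order $r$, and raising its utility by a small $\tau$ changes that probability by order $\tau/r$. About $r^3/\tau^2$ queries therefore detect the change, compared with $r^2/\tau^2$ for a pair. The extra information comes from an option that is almost never chosen.

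### 1.1 Contributions

(i) We characterize the minimax cost of every combination of ratings and choices. The upper bound is attained by a nonadaptive design followed by convex optimization. The lower bound covers all adaptive agents and menus of any size and shape.

(ii) We show that the third option also lowers cumulative regret. For $2<\nu<3$, three-way choices beat every pairwise algorithm by a power of $T$ when $d\ge5$. Their minimax regret is $\tilde\Theta(T^{(\nu+d-3)/(2\nu+d-3)})$ when $d\ge6$.

(iii) For stationary judges and $d\ge2$, we attain the query complexity of three-way choices without knowing the error covariance.

### 1.2 Application Setting

**Panels of evaluators.** Suppose each query goes to a new evaluator whose taste varies smoothly with the design. Then $f$ is the population's mean utility, and $\xi_t$ is one person's deviation from it.

**Shared experimental conditions.** Candidates tested in one batch share a temperature, a reagent lot or a simulation seed. The batch effect is then a common random function of the design.

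### 1.3 Related Work

**Scalar and Pairwise Feedback.** The scalar lower bound $\epsilon^{-2-d/\nu}$ is due to Scarlett et al. (2017), whose use of disjoint bumps we follow. Guarantees for BOHF under the BTL model appear in Xu et al. (2024), Pásztor et al. (2024), Kayal et al. (2025) and Lazzaro et al. (2026). Shah et al. (2014) compare scoring and comparing for finitely many items with independent errors, and find the same dependence on the numbers of items and samples. Eldowa et al. (2026) show that two *numerical* evaluations of the same Lipschitz loss improve the regret exponent, giving $\tilde O(\sqrt T)$ for $d\le2$. Our rate for pairs is a one-bit counterpart of that effect.

**Choices from Larger Menus.** Under the Luce model, larger menus do not reduce the order of the sample complexity of finding a near-best item from winner feedback (Saha and Gopalan, 2019). Gains are known for finitely many items with low-rank correlated errors (Ghoshal and Saha, 2022) and for convex objectives (Saha et al., 2023). Cherapanamjeri et al. (2025) show that triples identify a correlated probit model while pairs do not, and our calibration step uses their idea. Our separation between triples and pairs holds even when the covariance is known. We are not aware of an earlier result giving the exponents $d-3$ and $d-4$ for choice feedback.

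**Mixed Feedback.** Cost-aware combinations of evaluations and comparisons have been studied for generalized linear bandits (Zeng et al., 2026) and through acquisition functions for Bayesian optimization (Haltia et al., 2026). Here we obtain nonparametric minimax costs and allow larger menus.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Feedback Framework

Let $\mathcal X=[0,1]^d$ and let $x^\star$ maximize the unknown utility $f$. In round $t$ the judge perceives $U_t=f+\xi_t$, where the $\xi_t$ are independent copies of a random field $\xi$. The agent makes one of the following queries.

- A **rating** of $x\in\mathcal X$ costs $\pi_1$ and returns $U_t(x)$.
- An **$m$-way choice**, for $m\ge2$, costs $\pi_m$. The agent presents a menu $S\subset\mathcal X$ with $1\le|S|\le m$ and observes only $\arg\max_{x\in S}U_t(x)$.

Prices lie in $[1,\infty]$, and at least one is finite. An infinite price makes a query type unavailable. For a given menu, write $w(u)=\arg\max_{x\in S}(u(x)+\xi(x))$ and $p_x(u)=\Pr(w(u)=x)$.

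Let $\mathrm{Cost}(\epsilon,\delta)$ be the infimum of the budgets within which some agent, for every admissible $f$, returns an action $\hat x$ with $f(x^\star)-f(\hat x)\le\epsilon$ with probability at least $1-\delta$. For choice queries we also consider the cumulative utility regret
$$R(T)=\sum_{t=1}^T\frac1{|S_t|}\sum_{x\in S_t}\big(f(x^\star)-f(x)\big).$$

### 2.2 Preliminaries and Assumptions

**Assumption 1.** The utility satisfies $\|f\|_{\mathcal H_k}\le B$, where $\mathcal H_k$ is the reproducing kernel Hilbert space (RKHS) of a Matérn kernel $k\le1$ of smoothness $\nu>2$.

Let $\|u\|_{C^2}$ be the supremum over $\mathcal X$ of $\max\{|u|,|\nabla u|,\|\nabla^2u\|_{\rm op}\}$.

**Assumption 2.** The field $\xi$ is a centered Gaussian element of $C^2(\mathcal X)$, and the RKHS $\mathcal H_\xi$ of its covariance is dense in $C^2(\mathcal X)$.

Assumption 2 holds for Matérn covariances of smoothness above 2, whose RKHS contains all polynomials. It also holds for the squared exponential covariance, whose RKHS contains all polynomials multiplied by a fixed Gaussian function. The covariance is known to the agent, except in Theorem 3.

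The positive constants $c,C,\epsilon_0$ may change from line to line. They depend on $d$, $k$, $B$ and the law of $\xi$, but never on $\epsilon$, $\delta$, the menus or the prices. We write $L=\log(1/\epsilon)$ and $L_\delta=\log(1/(\epsilon\delta))$.

### 2.3 Geometry of the Judge

Let $D(x,y)$ be the standard deviation of $\xi(x)-\xi(y)$. The next lemma, proved in Appendix A, isolates a component of the error that behaves like a random paraboloid.

**Lemma 1.** *There is a decomposition $\xi=Z\cdot\psi+\zeta$, where $\psi:\mathcal X\to\mathbb R^{d+1}$ is deterministic and $Z\sim N(0,I_{d+1})$ is independent of the field $\zeta$, with the following properties.*

*(a) For all $x,y$, we have $c|x-y|\le|\psi(x)-\psi(y)|\le D(x,y)\le C|x-y|$.*

*(b) For every $g\in C^2(\mathcal X)$ and $x\in\mathcal X$, there is $b\in\mathbb R^{d+1}$ with $|b|\le C\|g\|_{C^2}$ such that $g-b\cdot\psi$ is maximized over $\mathcal X$ at $x$.*

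In particular, ties have probability zero. In a pair, $x$ beats $y$ with probability $\Phi((f(x)-f(y))/D(x,y))$, where $\Phi$ is the standard normal distribution function.

## 3 MULTISCALE INVERSION: FROM PAIRS TO MENUS

The algorithm estimates $f-f(\mathbf 1)$ on successively finer grids. On each grid it buys the most economical query type.

### 3.1 Grids and line menus

Let $r_j=2^{-j}$ and $G_j=r_j\mathbb Z^d\cap\mathcal X$ for $j\ge0$, and let $G_{-1}=\{\mathbf 1\}$. At level $j$, the points of $G_{j-1}$ are *old* and the other points of $G_j$ are *new*.

For a new point $x$ at level $j\ge1$, let $v(x)\in\{0,1\}^d$ indicate the odd coordinates of $x/r_j$. Both $x\pm r_jv(x)$ are old. At level 0, set $v(x)=\mathbf 1-x$. In either case the *parent* $x^+=x+r_jv(x)$ is old.

Let $j\ge1$ and $m\ge3$. The maximal progression in $G_j$ through a new point $x$ with step $r_jv(x)$ alternates between old points and new points with the same $v$. Both of its ends are old. Cut every such progression at old points into pieces with $\lfloor(m-1)/2\rfloor$ new points each, allowing a shorter last piece. Consecutive pieces share an endpoint. We call the pieces *line menus*. Each has at most $m$ actions, and each new point belongs to exactly one.

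### 3.2 Estimation and action selection

The function $W_S(u)=\mathbb E\max_{y\in S}(u(y)+\xi(y))$ is convex, and $\partial W_S/\partial u(x)=p_x(u)$. Given empirical winning frequencies $\hat p_x$ on a line menu, we solve
$$\min_u\ W_S(u)-\sum_{x\in S\text{ new}}\hat p_x\,u(x),\tag{1}$$
where $u$ equals the current estimate $\hat f$ at old points and lies in $[-2B,2B]$ at new points. Inverting choice probabilities in this way is classical in econometrics (Hotz and Miller, 1993; Chiong et al., 2016).

Define the *effective variances*
$$V_1(r)=1,\qquad V_2(r)=r^2,\qquad V_m(r)=\frac{r^3}{m}+r^4\quad(m\ge3).$$

**Algorithm 1: Multiscale Inversion.** The inputs are $\epsilon$, $\delta$, a small constant $a$ and a large constant $A$.

1. Let $J$ be the least integer with $r_J^\nu\le a\epsilon$. Set $\tau=a\epsilon/(J+1)$, $n=AL_\delta/\tau^2$ and $\hat f(\mathbf 1)=0$.
2. For $j=0,\dots,J$, put $r=r_j$ and pick $m$ minimizing $\pi_mV_m(r)$ to within a factor of 2.
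   - If $m=1$, rate each new $x$ and its parent $\lceil n\rceil$ times. Set $\hat f(x)-\hat f(x^+)$ to the difference of the averages.
   - If $m=2$, or if $j=0$ and $m\ge3$, present each pair $\{x,x^+\}$ a total of $\lceil nr^2\rceil$ times. Set $\hat f(x)-\hat f(x^+)=D(x,x^+)\Phi^{-1}(\hat p_x)$, using 0 if $\hat p_x\in\{0,1\}$.
   - Otherwise, present each line menu $\lceil nr^3\rceil$ times and define $\hat f$ at its new points by (1).
3. On each cube of side $\lfloor\nu\rfloor r_J$ with corners in $G_J$, interpolate $\hat f$ by a polynomial of degree $\lfloor\nu\rfloor$ in each variable. Return a point with the largest interpolated value.

## 4 ANALYSIS

### 4.1 Rare wins and near ties

An interior action of a line menu seldom wins, but its chance of winning is very sensitive to its utility.

**Proposition 1.** *Let $S=\{x+irv:-i_1\le i\le i_2\}\subset\mathcal X$, where $i_1,i_2\ge1$ and $v\in\{0,1\}^d\setminus\{0\}$. Put $x^+=x+rv$ and $U=f+\xi$, and let $0<\tau\le r^2$. Let $E_\pm$ be the event that $x$ beats every action of $S\setminus\{x,x^+\}$ and $0<\pm(U(x^+)-U(x))<\tau$. Then, for a constant $c_0>0$,*
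$$p_x(f)\le Cr,\qquad \Pr(E_\pm)\ge c_0\,\tau/r.$$

The constants do not depend on the length of the menu. The proof is in Appendix B.

### 4.2 The minimax cost

**Theorem 1.** *Under Assumptions 1 and 2, define*
$$\Psi(\epsilon)=\frac1{\epsilon^2}\ \sup_{\epsilon^{1/\nu}\le r\le1}\ \inf_{m\ge1}\ \frac{\pi_mV_m(r)}{r^d}.$$
*For every price list, every $\epsilon\le\epsilon_0$ and every $\delta\le1/4$,*
$$\frac{c\,\Psi(\epsilon)}{L}\ \le\ \mathrm{Cost}(\epsilon,\delta)\ \le\ C\,\Psi(\epsilon)\,L^3L_\delta.$$
*Algorithm 1 attains the upper bound.*

**Proof sketch.** At the point of a line menu where the estimation error is largest, the fitted winning probability exceeds the true one. Proposition 1 quantifies the excess. As a result, errors add across levels and are not amplified.

For the lower bound, hide a bump of height $2\epsilon$ in one of $r^{-d}$ cells. Lemma 1(b) touches the bump with a paraboloid at each action of the menu. Adding that paraboloid only shifts $Z$, so log winning probabilities typically change by $\tilde O(\epsilon/r^2)$, whatever the menu. Summed over all bump positions, the probability mass that moves is $\tilde O(\min\{\epsilon/r^2,m\epsilon/r\})$. The product of these two bounds controls the information in one query and is $\tilde O(\epsilon^2/V_m(r))$. Appendix C contains the full proof.

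**Remark 1 (Menu size).** Setting one price to 1 and the others to $\infty$ gives the table in Section 1. For $\nu=5/2$ and $d=6$, the exponents of $1/\epsilon$ are $4.4$ for ratings, $3.6$ for pairs, $3.2$ for triples and $2.8$ for large menus. For $d\ge4$, the speed-up ends at $m\asymp\epsilon^{-1/\nu}$, however smooth the judge is.

**Remark 2 (Mixing query types).** If $d\ge4$, every function $r^{-d}V_m(r)$ is nonincreasing, so a single query type is optimal up to logarithms. In lower dimensions, mixing can save a polynomial factor. For example, take $d=1$, $\pi_1=1$ and $\pi_2=\epsilon^{-1/\nu}$, with no larger menus. Each type alone costs $\tilde\Theta(\epsilon^{-2-1/\nu})$. Rating on coarse grids and comparing on fine grids costs $\tilde\Theta(\epsilon^{-2-1/(2\nu)})$.

The gains disappear in the standard BOHF model.

**Proposition 2.** *Suppose the agent makes only choice queries, and choices follow the Luce model $p_x(f)\propto e^{f(x)}$. Under Assumption 1, finding an $\epsilon$-optimal action with probability $3/4$ requires $\Omega(\epsilon^{-2-d/\nu})$ queries, even with menus of unlimited size.*

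### 4.3 Cumulative regret

**Theorem 2.** *Under Assumptions 1 and 2, every agent limited to $m$-way choices, with $m\in\{2,3\}$, has worst-case expected regret $\tilde\Omega(T^{(\nu+d_m)/(2\nu+d_m)})$, where $d_m=(d-m)_+$. If $2<\nu<3$, an agent using three-way choices achieves*
$$\mathbb E R(T)=\tilde O\big(T^{(\nu+\gamma)/(2\nu+\gamma)}\big),\qquad \gamma=\max\{d-3,\nu\}.$$

The bounds for triples match when $d\ge6$. When $d\ge5$, the upper bound for triples is polynomially smaller than the lower bound for pairs. The proof is in Appendix D.

### 4.4 An unknown judge

**Theorem 3.** *Let $d\ge2$ and let Assumption 1 hold. There is an agent that does not know the covariance of $\xi$, makes $\tilde O(\epsilon^{-2-(d-3)_+/\nu})$ three-way queries, and has the following guarantee. For every stationary $\xi$ satisfying Assumption 2 and every $\epsilon\le\epsilon_0$, it returns an $\epsilon$-optimal action with probability at least $1-\delta$.*

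As elsewhere, $\epsilon_0$ depends on the judge. The proof is in Appendix E.

## 5 CONCLUSION

When a judge's errors vary smoothly across actions, preferences can be polynomially more informative than that judge's ratings. A second option removes two dimensions from the minimax rate, a third removes one more, and all further options together remove only one more. Theorem 1 converts these rates into an optimal budget for any prices.

Three limitations remain. Our constants can grow exponentially with $d$. The upper bounds assume that the error has no component that is independent across actions. Finally, we determine the cumulative regret of triples only for $2<\nu<3$ and $d\ge6$, and we leave the cumulative regret of larger menus open.

# Appendix

## A Background Material

### A.1 Standard facts

The space $\mathcal H_k$ is norm-equivalent to the Sobolev space $H^{\nu+d/2}(\mathcal X)$ (Kanagawa et al., 2018). Embedding into the Hölder–Zygmund space of order $\nu$, together with scaling, gives the following facts.

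- **(F1)** $|f|\le B$ and $\|f\|_{C^2}\le C$. If $\nu<3$, then $\nabla^2f$ is $(\nu-2)$-Hölder with constant $C$.
- **(F2)** On any subcube of side $r$, the function $f$ is uniformly within $Cr^\nu$ of a polynomial of degree at most $\lfloor\nu\rfloor$.
- **(F3)** For a fixed smooth $\varphi$ with compact support in $(0,1)^d$ and any $r\le1$, we have $\|\varphi((\cdot-z)/r)\|_{\mathcal H_k}\le Cr^{-\nu}$.

We also use three facts about Gaussian measures (Bogachev, 1998).

- **(G1)** $\mathbb E\|\xi\|_{C^2}^2<\infty$.
- **(G2)** The support of $\xi$ is the closure of $\mathcal H_\xi$. Under Assumption 2, every ball of $C^2(\mathcal X)$ therefore has positive probability. In particular, $p_x(u)>0$ for every $x\in S$, and $c\le\operatorname{Var}\xi(x)\le C$.
- **(G3)** If $\mathcal L$ is a finite linear combination of point evaluations and $q\in\mathcal H_\xi$, then $|\mathcal Lq|\le\|q\|_{\mathcal H_\xi}\sqrt{\operatorname{Var}(\mathcal L\xi)}$.

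### A.2 Proof of Lemma 1

Choose $\ell_0,\ell_1,\dots,\ell_d\in\mathcal H_\xi$ within $\theta$ in $C^2$ of $|y|^2/2,y_1,\dots,y_d$, respectively. Here $\theta$ is small and depends only on $d$. These functions are linearly independent. Let $\psi$ list an $\mathcal H_\xi$-orthonormal basis of their span.

The isometry between $\mathcal H_\xi$ and the closed linear span of the field gives a standard Gaussian vector $Z$ with $\mathbb E[Z\xi(x)]=\psi(x)$. The field $\zeta=\xi-Z\cdot\psi$ is jointly Gaussian with $Z$ and uncorrelated with it, hence independent of it.

The Jacobian of $\ell=(\ell_1,\dots,\ell_d)$ is within $\theta\sqrt d\le1/2$ of the identity. Thus $|\ell(x)-\ell(y)|\ge|x-y|/2$. Since $\ell$ is a fixed linear image of $\psi$, the first inequality of (a) follows. The second follows from the decomposition, and the third from (G1).

For (b), assume by scaling that $\|g\|_{C^2}\le1$. Choose $s\in\mathbb R^d$ so that $q=2\ell_0+s\cdot\ell$ satisfies $\nabla q(x)=\nabla g(x)$. Then $|s|\le6+4\sqrt d$, and
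$$\nabla^2(q-g)\succeq\big(2(1-\theta)-\theta\sqrt d\,|s|-1\big)I\succeq0$$
for small $\theta$. So $q-g$ is convex with zero gradient at $x$, and is minimized there. Finally, $q=b\cdot\psi$ with $|b|\le C$. ∎

## B Proof of Proposition 1

Write $a_i=U(x+(i+1)rv)-U(x+irv)$.

**Winning is rare.** If $x$ wins, then $a_0\le0\le a_{-1}$. Hence $|X|\le r|X'|$, where $X=a_0/r$ and $X'=(a_0-a_{-1})/r^2$. These variables are jointly Gaussian with bounded second moments, and $\operatorname{Var}X\ge c$ by Lemma 1(a).

Write $X'=\beta X+X''$ with $X''$ independent of $X$. Then $|\beta|\le C$ and $\mathbb E|X''|\le C$. If $r|\beta|\le1/2$, winning implies $|X|\le2r|X''|$. This has probability at most $Cr$, because $X$ has bounded density. If $r|\beta|>1/2$, then $r\ge c$ and the bound is trivial.

**Near ties.** Suppose that $\nabla^2U\preceq-2I$ on $\mathcal X$ and $|a_0|<\tau$. Then $a_{i+1}\le a_i-2r^2\le a_i-2\tau$ for all $i$. It follows that $a_i>0$ for $i\le-1$, that $a_i<0$ for $i\ge1$, and that $a_0+a_1<0$ when $a_1$ is defined. So $x$ beats every action of $S\setminus\{x,x^+\}$. It remains to prove
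$$\Pr\big(\nabla^2U\preceq-2I,\ 0<\pm a_0<\tau\big)\ge c_0\tau/r.$$

Let $Y=(\xi(x^+)-\xi(x))/r$, whose variance lies in $[c,C]$. Write $\xi=Y\chi+\xi^\perp$, where $\chi=\mathbb E[Y\xi]/\mathbb EY^2$. Then $\xi^\perp$ is independent of $Y$, and $\|\chi\|_{C^2}\le C$ by (G1).

Let $z=(x+x^+)/2$ and $q_z(y)=-M|y-z|^2$, with $M$ to be chosen. The family $\{q_z:z\in\mathcal X\}$ is compact in $C^2$. Covering it by finitely many balls of radius $1/2$ and applying (G2) gives
$$\Pr(\|\xi-q_z\|_{C^2}\le1)\ge c(M)>0$$
uniformly in $z$. On this event $|Y|\le\sqrt d$, because $q_z(x)=q_z(x^+)$. Hence the event $E=\{\|\xi^\perp-q_z\|_{C^2}\le C_1\}$ has probability at least $c(M)$, where $C_1$ does not depend on $M$.

The event $\{0<\pm a_0<\tau\}$ says that $Y$ lies in a given interval of length $\tau/r\le1$ inside $[-C,C]$. It has probability at least $c\tau/r$ and is independent of $E$. On the intersection of the two events, $\|U-q_z\|_{C^2}\le C_2$ with $C_2$ independent of $M$. Taking $M=1+C_2$ gives $\nabla^2U\preceq-2I$ there. ∎

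## C Proof of Theorem 1

**Structure of the Proof.** Sections C.1 and C.2 prove the upper bound, and Sections C.3 and C.4 prove the lower bound. Both use the function
$$H(r)=r^{-d}\inf_m\pi_mV_m(r).$$
Changing $r$ by a factor $K\ge1$ changes $H(r)$ by a factor of at most $K^{d+4}$, for every price list.

Algorithm 1 depends only on differences of utilities. In its analysis we therefore subtract $f(\mathbf 1)$ from $f$, so that $f(\mathbf 1)=0$ and $|f|\le2B$.

### C.1 A comparison principle

The next lemma is a quantitative form of the monotonicity argument behind the invertibility of demand systems (Berry et al., 2013).

**Lemma 2.** *Consider a line menu at scale $r$, and let $0<\tau\le r^2$. Suppose $|\hat f-f|\le e_0$ at its old points and $|\hat p_x-p_x(f)|<c_0\tau/r$ at its new points. Then every solution $u$ of (1) satisfies $|u-f|\le e_0+\tau$ on the menu.*

*Proof.* Put $e=u-f$. Suppose $\max_Se>e_0+\tau$, and let $x$ attain the maximum. Then $x$ is new and $u(x)>-2B$, so optimality in (1) gives $p_x(u)\le\hat p_x$.

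Since $e$ is largest at $x$, the event $w(f)=x$ implies $w(u)=x$. Also $e(x)-e(x^+)>\tau$, so on $E_+$ we have $w(u)=x$ and $w(f)\ne x$. Proposition 1 gives $p_x(u)\ge p_x(f)+c_0\tau/r>\hat p_x$, a contradiction.

Now suppose $\min_Se<-e_0-\tau$, with the minimum attained at $x$. Then $x$ is new and $u(x)<2B$, so $p_x(u)\ge\hat p_x$. Here $w(u)=x$ implies $w(f)=x$, while on $E_-$ we have $w(f)=x$ and $w(u)\ne x$. Hence $p_x(u)\le p_x(f)-c_0\tau/r<\hat p_x$, again a contradiction. ∎

### C.2 The upper bound

**Accuracy.** We have $r_J\asymp\epsilon^{1/\nu}$ and $J+1\le CL$. Since $\nu>2$, we also have $\tau\le r_J^2$ for small $\epsilon$. For $A$ large enough, the applicable statement below holds at each new point with probability at least $1-\delta/|G_J|$.

- *Ratings.* A Gaussian tail bound shows that $f(x)-f(x^+)$ is estimated to within $\tau$.
- *Pairs.* By (F1) and Lemma 1(a), $p_x(f)$ lies in a fixed compact subinterval of $(0,1)$, near which $\Phi^{-1}$ is Lipschitz. Hoeffding's inequality gives $|\hat p_x-p_x(f)|\le CA^{-1/2}\tau/r$. Since $D(x,x^+)\le Cr$, the difference $f(x)-f(x^+)$ is estimated to within $\tau$.
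- *Line menus.* Bernstein's inequality, $p_x(f)\le Cr$ and $\tau\le r^2$ give
$$|\hat p_x-p_x(f)|\le C\sqrt{\frac{rL_\delta}{nr^3}}+\frac{CL_\delta}{nr^3}=\frac{C\tau}{\sqrt A\,r}+\frac{C\tau^2}{Ar^3}\le\frac{c_0\tau}{2r}.\tag{2}$$

Take a union bound over new points. By Lemma 2 and induction on $j$, we get $|\hat f-f|\le(j+1)\tau$ on $G_j$ for all $j\le J$.

The interpolation in Step 3 reproduces polynomials of degree $\lfloor\nu\rfloor$ and has bounded norm as a map from grid values to continuous functions. By (F2), its uniform error is at most $C((J+1)\tau+r_J^\nu)\le2Ca\epsilon$. For small $a$ this is at most $\epsilon/2$, so the returned action is $\epsilon$-optimal.

**Cost.** A level has at most $Cr^{-d}$ new points. It has at most $Cr^{1-d}$ maximal progressions, because each starts on the boundary and there are fewer than $2^d$ directions. Since $\lfloor(m-1)/2\rfloor\ge m/4$, the number of line menus is at most $C(r^{-d}/m+r^{1-d})$.

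Rounding up the sample sizes costs only a constant factor, because $nr^3\ge1$. For every query type, level $j$ therefore costs at most $CnH(r_j)$. This includes level 0, where $V_m(1)\ge1$. Summing over levels and using $n\le CL^2L_\delta/\epsilon^2$ proves the upper bound.

### C.3 The information in one query

Let $1/r\ge2$ be an integer with $r\ge C_0\epsilon^{1/\nu}$. Divide $\mathcal X$ into $N=r^{-d}$ disjoint open cubes $Q_i=z_i+(0,r)^d$. Fix a smooth $\varphi\ge0$ with compact support in $(0,1)^d$ and maximum 1. Set
$$g_i=2\epsilon\,\varphi((\cdot-z_i)/r).$$
For $C_0$ large enough, (F3) shows that every $g_i$ satisfies Assumption 1. Moreover, $g_i$ is $C\epsilon/r$-Lipschitz and $\|g_i\|_{C^2}\le C\epsilon/r^2$.

**Lemma 3.** *Fix any query of type $m$. Let $P_0$ and $P_i$ be the laws of its answer under $f=0$ and $f=g_i$. Then*
$$\sum_{i=1}^N\mathrm{KL}(P_0\|P_i)\le\frac{CL\epsilon^2}{V_m(r)}.$$

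*Proof.* For a rating, at most one term is nonzero, and it is at most $C\epsilon^2$.

For a pair $\{x,y\}$, at most two terms are nonzero. Even if the difference $U_t(x)-U_t(y)$ were revealed, each would be at most $(g_i(x)-g_i(y))^2/(2D(x,y)^2)\le C\epsilon^2/r^2$.

Now let $m\ge3$ and fix a menu $S$. For a given $i$, write
$$p_x=p_x(0),\qquad q_x=p_x(g_i),\qquad \Delta_i=\sum_{x\in S\cap Q_i}|p_x-q_x|.$$
Since $g_i\ge0$ vanishes outside $Q_i$, we have $q_x\le p_x$ for $x\notin Q_i$. Both vectors sum to 1, so
$$\sum_{x\in S}|p_x-q_x|\le2\Delta_i.\tag{3}$$

*Step 1: likelihood ratios.* We use touching paraboloids, a device from elliptic regularity theory (Caffarelli and Cabré, 1995). Let $\{u,u'\}=\{0,g_i\}$ and $x\in S$. By Lemma 1(b), there is $b$ with $|b|\le\eta:=C\epsilon/r^2$ such that $u'-u-b\cdot\psi$ is maximized at $x$. Thus $w(u+b\cdot\psi)=x$ implies $w(u')=x$. Adding $b\cdot\psi$ translates $Z$ by $b$, so
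$$p_x(u')\ge p_x(u+b\cdot\psi)=\mathbb E\big[e^{b\cdot Z-|b|^2/2}\,\mathbf 1\{w(u)=x\}\big].$$
For small $\epsilon$ we have $\eta\le C\epsilon^{1-2/\nu}\le1$. Jensen's inequality then gives
$$\log\frac{p_x(u)}{p_x(u')}\le\eta\,\mathbb E\big[|Z|+1\mid w(u)=x\big].$$

Choose $\rho=C\sqrt L\ge1$ so that $2\,\mathbb E(|Z|+1-\rho)_+\le\epsilon/N$. This is possible because $N\le C\epsilon^{-d/\nu}$. For small $\epsilon$, we have $\eta\rho\le1/2$. Define
$$t_x=\mathbb E\big[(|Z|+1-\rho)_+\,\mathbf 1\{w(0)=x\text{ or }w(g_i)=x\}\big],$$
so that $\sum_xt_x\le\epsilon/N$. Taking $u$ to be the utility under which $x$ is more likely to win, we obtain
$$\Big|\log\frac{p_x}{q_x}\Big|\le\eta\rho+\frac{\eta\,t_x}{\max\{p_x,q_x\}}.\tag{4}$$
Combining (3) and (4) gives
$$\mathrm{KL}(P_0\|P_i)\le\sum_x(p_x-q_x)\log\frac{p_x}{q_x}\le2\eta\rho\,\Delta_i+\frac{\eta\epsilon}N.\tag{5}$$

*Step 2: a bound for all menu sizes.* By (4),
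$$|p_x-q_x|\le\max\{p_x,q_x\}\Big|\log\frac{p_x}{q_x}\Big|\le\eta\rho\,\big(p_x+|p_x-q_x|\big)+\eta t_x.$$
Since $\eta\rho\le1/2$, it follows that $\Delta_i\le2\eta\rho\sum_{x\in S\cap Q_i}p_x+2\eta\epsilon/N$. The cubes are disjoint and $p$ does not depend on $i$, so
$$\sum_i\Delta_i\le4\eta\rho.\tag{6}$$

*Step 3: a bound linear in $m$.* We show that $|p_x-q_x|\le C\epsilon/r$ for each $x$. The argument is an elementary fixed-dimensional form of the Gaussian anti-concentration bound of Nazarov (2003).

Condition on $\zeta$. For $u\in\{0,g_i\}$, up to a null set, $w(u)=x$ holds exactly when
$$Z\cdot n_y\le s_y+\frac{u(x)-u(y)}{|\psi(y)-\psi(x)|}\qquad\text{for all }y\in S\setminus\{x\}.$$
Here $n_y$ is the unit vector along $\psi(y)-\psi(x)$, and $s_y$ does not depend on $u$ or $Z$. By Lemma 1(a), the last term has absolute value at most $\sigma=C\epsilon/r$. Both winning regions therefore lie between the convex sets
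$$K_\pm=\{z:z\cdot n_y\le s_y\pm\sigma\text{ for all }y\}.$$

If $z\in K_+\setminus K_-$, then $z\cdot n_y>s_y-\sigma$ for some $y$. Some signed coordinate vector $e$ satisfies $e\cdot n_y\ge(d+1)^{-1/2}$. Hence $z+he\notin K_+$, where $h=2\sigma\sqrt{d+1}$.

For fixed $e$, convexity shows that $\{z\in K_+:z+he\notin K_+\}$ meets every line parallel to $e$ in an interval of length at most $h$. Its Gaussian measure is therefore at most $h$. Summing over the $2(d+1)$ choices of $e$ proves the claim. Each action lies in at most one cube, so
$$\sum_i\Delta_i\le Cm\epsilon/r.\tag{7}$$

Finally, sum (5) over $i$ and use the smaller of (6) and (7):
$$\sum_i\mathrm{KL}(P_0\|P_i)\le CL\epsilon^2\min\{r^{-4},mr^{-3}\}\le\frac{2CL\epsilon^2}{V_m(r)}.\qquad∎$$

### C.4 Putting everything together

Suppose an agent succeeds with probability at least $3/4$ within budget $\Pi$. It makes at most $\Pi$ queries. Let $\mathbb P_0$ and $\mathbb P_i$ be the laws of its transcript under $0$ and $g_i$, and let $m_t$ be the type of its $t$-th query. The chain rule and Lemma 3 give
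$$\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le CL\epsilon^2\,\mathbb E_0\sum_t\frac1{V_{m_t}(r)}\le\frac{CL\epsilon^2\,\Pi}{\inf_m\pi_mV_m(r)}.$$

Under $g_i$, every $\epsilon$-optimal action lies in $Q_i$. By the inequalities of Pinsker and Jensen,
$$\frac34\le\frac1N\sum_i\mathbb P_i(\hat x\in Q_i)\le\frac1N+\Big(\frac1{2N}\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\Big)^{1/2}.$$
Since $N\ge2$, the sum of divergences is at least $N/8$. Hence $\Pi\ge cH(r)/(L\epsilon^2)$.

Every scale in $[\epsilon^{1/\nu},1]$ is within a constant factor of one allowed in Section C.3. Taking the supremum over $r$ completes the proof of Theorem 1. ∎

**Proof of Proposition 2.** In the Luce model, $|\log(p_x/q_x)|\le2\epsilon$ for every menu. Thus (4) holds with $2\epsilon$ in place of $\eta\rho$ and with no remainder. The derivations of (3), (5) and (6) give $\sum_i\mathrm{KL}(P_0\|P_i)\le C\epsilon^2$. The testing argument above, with $r\asymp\epsilon^{1/\nu}$, finishes the proof. ∎

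## D Proof of Theorem 2

**Lower bound.** Suppose $\mathbb ER(T)\le T\epsilon/4$ for every admissible $f$. Choose a round uniformly at random, and then an action uniformly from its menu. By Markov's inequality, this action is $\epsilon$-optimal with probability at least $3/4$. Theorem 1 forces $T\ge c\,\epsilon^{-2-d_m/\nu}/L$, which gives the stated bound.

**Algorithm.** Let $2<\nu<3$. Set $\epsilon=T^{-\nu/(2\nu+\gamma)}$ and $\delta=1/T$. We run Algorithm 1 with $m=3$, but refine only selected cells.

A *cell* of level $j\ge1$ is a closed dyadic subcube of side $2r_j$ of some face $F$ of $\mathcal X$. Faces of every dimension are included, from the vertices to $\mathcal X$ itself. A vertex is a cell at every level and is its own child. We write $\nabla_F$ for the gradient along $F$.

Level 0 is unchanged, and all cells of level 1 are *active*. At level $j$, with $r=r_j$, estimate the new points of the active cells. The triple of such a point consists of the point and two corners of its cell, and those corners have already been estimated.

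As in Section C.2, with probability at least $1-\delta$ all estimates have error at most $a\epsilon\le Cr^\nu$. We work on this event, whose complement contributes $O(1)$ to the expected regret.

For an active cell $Q$, let $\hat f_Q$ be the interpolant of $\hat f$ on $Q\cap G_j$ that is quadratic in each variable. Comparison with a Taylor polynomial of $f$, using (F1), gives a constant $K$ such that
$$|\hat f_Q-f|\le Kr^\nu,\qquad|\nabla_F(\hat f_Q-f)|\le Kr^{\nu-1}\qquad\text{on }Q.$$
Let $\hat M$ be the largest value of these interpolants over all active cells. *Keep* $Q$ if it contains a point $x_Q$ with
$$\hat f_Q(x_Q)\ge\hat M-2Kr^\nu,\qquad|\nabla_F\hat f_Q(x_Q)|\le Kr^{\nu-1}.$$
The children of the kept cells are active at the next level. After level $J$, play $x_Q$ for some kept cell in all remaining rounds. If the horizon is reached earlier, stop.

**Loss on a kept cell.** The maximizer $x^\star$ lies in the relative interior of some face $F$, and $\nabla_Ff(x^\star)=0$. By induction, the cells of that face containing $x^\star$ are always kept. Thus $\hat M\ge f(x^\star)-Kr^\nu$, and every kept cell satisfies
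$$f(x^\star)-f(x_Q)\le4Kr^\nu,\qquad|\nabla_Ff(x_Q)|\le2Kr^{\nu-1}.\tag{8}$$
Let $\lambda_Q$ be the largest absolute entry of $\nabla_F^2f(x_Q)$, with $\lambda_Q=0$ for a vertex. By Taylor's theorem, every action in $Q$ has loss at most $C(r^\nu+r^2\lambda_Q)$.

**Few kept cells have large curvature.** We claim that
$$\sum_{Q\text{ kept at level }j}\lambda_Q\le Cr^{\nu-2-d}.\tag{9}$$
Cells with $\lambda_Q<r^{\nu-2}$ contribute at most the right side.

Group the other cells by their face, by indices $(i,l)$ with $\lambda_Q=|\partial_i\partial_lf(x_Q)|$, and by the value $\Lambda\in\{r^{\nu-2},2r^{\nu-2},4r^{\nu-2},\dots\}$ with $\Lambda\le\lambda_Q<2\Lambda$. Take two cells of one group in the same row parallel to the $l$-th axis. Let $s$ be the distance between the $l$-th coordinates of their points $x_Q$. The other coordinates differ by at most $2r$. Expanding $\partial_if$ about one point and applying (8) at both gives
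$$\Lambda s\le C\big(\Lambda r+r^{\nu-1}+s^{\nu-1}\big)\le C\big(\Lambda r+s^{\nu-1}\big).$$
So either $s\le Cr$ or $s\ge c\Lambda^{1/(\nu-2)}$.

Since $\Lambda\le C$, each row contains at most $C\Lambda^{-1/(\nu-2)}$ cells of the group. There are at most $Cr^{1-d}$ rows. Because $\nu<3$, the sum over $\Lambda$ is a decreasing geometric series, and
$$Cr^{1-d}\sum_\Lambda\Lambda^{1-1/(\nu-2)}\le Cr^{1-d}\,r^{\nu-3}.$$
This proves (9).

**Total regret.** Levels 0 and 1 contribute $O(n)$. Level $j+1$ makes $O(nr_j^3)$ queries inside each cell kept at level $j$. By (9), it contributes $O(nr_j^{3+\nu-d})$. By (8), each round after level $J$ contributes $O(\epsilon)$. Therefore
$$\mathbb ER(T)=\tilde O\Big(\epsilon^{-2}\max\big\{1,\epsilon^{(3+\nu-d)/\nu}\big\}+T\epsilon\Big)=\tilde O\big(\epsilon^{-1-\gamma/\nu}+T\epsilon\big).$$
Substituting the value of $\epsilon$ completes the proof. ∎

## E Proof of Theorem 3

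By stationarity, we may write $D(u)$ for $D(x,x+u)$. Dividing both $f$ and $\xi$ by a positive constant does not change any choice. We therefore normalize $D(e_1)=1$, which changes $B$ and the target accuracy by an unknown constant factor.

The agent runs Algorithm 1 with $m=3$, $a=1/L$, $A=L$ and confidence parameter $\delta/2$. It replaces the box $[-2B,2B]$ by $[-L,L]$. For small $\epsilon$, these choices meet all requirements of Section C.2, and they increase the number of queries only by logarithmic factors. It remains to estimate the values $D(r_jv)$ and to control the effect of using the estimates.

**Calibration.** Take $u=r_jv$ and $u'=r_{j'}v'$, where $0\le j,j'\le J$, $|j-j'|\le1$, and $v\ne v'$ belong to $\{0,1\}^d\setminus\{0\}$. Consider the triangle in $L^2$ with vertices $\xi(0),\xi(u),\xi(u')$.

Choose $\ell$ as in Section A.2, with $\theta$ small enough in terms of $d$. By (G3), the standard deviation of $s(\xi(u)-\xi(0))+s'(\xi(u')-\xi(0))$ is at least
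$$c\Big(|su+s'u'|-\theta\sqrt d\,\big(|su|+|s'u'|\big)\Big)\ge c\,r_j\,(|s|+|s'|).$$
Lemma 1(a) gives an upper bound of the same order. All angles of the triangle are therefore bounded away from $0$ and $\pi$.

Fix a vertex, and let $\omega$ be its angle. Let $\alpha,\alpha'$ be the utility differences between its action and the other two, each divided by the corresponding side length. These ratios are bounded. The action wins its two pairs and the triple with probabilities
$$\Phi(\alpha),\qquad\Phi(\alpha'),\qquad\Phi_2(\alpha,\alpha';\cos\omega),$$
where $\Phi_2$ is the standard bivariate normal distribution function with the given correlation.

The derivative of $\Phi_2$ in its correlation is the bivariate normal density (Plackett, 1954), which is positive. So the map from $(\alpha,\alpha',\omega)$ to these probabilities is a diffeomorphism onto an open set. Its inverse is Lipschitz near the image of the relevant compact set of parameters.

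Estimating the probabilities to a small accuracy $\kappa$ thus gives all three angles to accuracy $C\kappa$. The law of sines then gives $D(u)/D(u')$ to relative accuracy $C\kappa$.

Since $d\ge2$, every $r_jv$ is joined to $e_1$ by a chain of at most $J+2$ such ratios. Take $\kappa=\tau/L^2$. With $\tilde O(\epsilon^{-2})$ queries and probability at least $1-\delta/2$, we obtain every $D(r_jv)$ with relative error at most $\vartheta=C\tau/L$.

**Using the estimates.** For a triple $\{x-rv,x,x+rv\}$ and an arbitrary utility vector $u$, put $U=u+\xi$ and
$$X=\frac{U(x+rv)-U(x-rv)}2,\qquad X'=U(x)-\frac{U(x+rv)+U(x-rv)}2.$$
The middle action wins exactly when $|X|<X'$. By stationarity, $X$ and $X'$ are independent, with variances
$$\frac{D(2rv)^2}4\qquad\text{and}\qquad D(rv)^2-\frac{D(2rv)^2}4.$$
The first is of order $r^2$. The second is at least $cr^4$, by (G3) applied to $\ell_0$.

Let $\tilde p_x(u)$ be the winning probability computed with the estimated variances. The standard deviation of $X$ has relative error at most $\vartheta$, which changes its law by at most $C\vartheta$ in total variation.

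The variance of $X'$ has error at most $C\vartheta r^2\le Cr^4/L$. Its estimate is therefore positive for small $\epsilon$, and its standard deviation has error at most $C\vartheta$. Since $X$ has density at most $C/r$, we conclude that
$$\sup_u|\tilde p_x(u)-p_x(u)|\le\frac{C\vartheta}r\le\frac{c_0\tau}{4r}$$
for small $\epsilon$.

The agent solves (1) for the Gaussian model with the estimated variances. The optimality conditions used in Lemma 2 now hold for $\tilde p_x$, so they hold for $p_x$ up to $c_0\tau/(4r)$. The sampling error in (2) is at most $c_0\tau/(2r)$. The sum of these errors is below $c_0\tau/r$, so both contradictions in Lemma 2 remain valid.

At level 0, the sampling error is at most $C\tau/\sqrt L$ and the calibration adds at most $C\vartheta$, for a total below $\tau$. The rest of Section C.2 applies unchanged, and the total number of queries is $\tilde O(\epsilon^{-2-(d-3)_+/\nu})$. ∎
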